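# Three Periods Identify Cardinal Utility in Panel Multinomial Choice Models, but Cyclic Monotonicity Never Does

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a multinomial choice panel with fixed effects reveals how utility from one option compares with utility from another. The question arises whenever slopes differ across options or utility is nonlinear. Cyclic monotonicity does not settle it in any finite panel: with $T$ periods, it leaves an interval of relative scales whose width is of exact order $1/T$. Two periods do not settle it either, even when every restriction of the model is used. Three periods do. A three-period inequality point identifies continuous, option-specific utility functions up to location and one common scale, under stationarity of the shocks. It also gives identification without exclusion restrictions. With three periods and $K+1$ options, the minimax rate for relative slopes is $n^{-1/(4K+3)}$, and a matching estimator attains it.

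## 1 Introduction

Suppose that in each period $t=1,\dots,T$, agent $i$ picks the best of the options $k=0,\dots,K$, where $K\ge2$ and option $k$ is worth
$$v^k(X_{it})+A_i^k+\epsilon_{it}^k.\tag{1.1}$$
The covariates lie in an open connected set $\mathcal X\subseteq R^d$, and all three terms are zero for $k=0$. We observe an i.i.d. sample of histories $\mathbf X_i=(X_{i1},\dots,X_{iT})$ and choice indicators $Y_{it}^k$. The fixed effect $A_i$ is unrestricted. The shocks are *stationary*: given $(A_i,\mathbf X_i)$, the vectors $\epsilon_{i1},\dots,\epsilon_{iT}$ have the same absolutely continuous distribution. The parameter is $v=(v^1,\dots,v^K)'$. Call it *point identified* if it is determined up to an additive vector and one positive factor.

Shi, Shum and Song (2018, henceforth SSS) derive an inequality for every cycle of periods. They show that cycles of length two can point identify a slope shared by all options. Their primitive conditions fail when each option has its own slope, since the stacked regressors then lie in a union of coordinate subspaces. What does a longer cycle add in that case? Can it tell whether a dollar off one brand is worth as much as a dollar off another?

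I obtain four results.

1. Cycles of length up to $T$ bound relative scales to within an error of exact order $1/T$. They never point identify them (Theorem 2.1).
2. With $T=2$, the sharp identified set contains every small Lipschitz distortion of $v$ (Theorem 2.2).
3. With $T=3$, option-specific utilities are nonparametrically point identified (Theorem 3.1). Exclusion restrictions can be dropped, and with a fourth period, correlation between fixed effects and covariates can identify a fully nonparametric $v$ (Theorem 3.2).
4. With $T=3$, the optimal rate for relative slopes is $n^{-1/(4K+3)}$ (Theorem 4.1).

In binary choice, an increasing transformation of $v$ can be absorbed into the unobservables for any $T$. Three options and three periods are therefore both minimal for cardinal identification.

The closest work on sharpness is Pakes and Porter (2024), who characterize the two-period identified set. Mbakop (2023) gives an algorithm that generates the sharp inequalities for given $K$ and $T$. Chesher, Rosen and Zhang (2024) and Gao and Wang (2024) give other general constructions. The inequality I use is a stochastic revealed preference inequality in the sense of McFadden and Richter (1991), and is implicit in any sharp characterization. The contribution here is to determine what it identifies, and how fast. Gao and Li (2020) and Khan, Ouyang and Tamer (2021) point identify a common slope. Chamberlain (1980) identifies option-specific slopes under logit shocks.

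The underlying force is the symmetry of cross effects (McFadden, 1981). Allen and Rehbeck (2019) use symmetry to identify utility functions from excluded regressors that are independent of the heterogeneity. Chernozhukov, Fernández-Val and Newey (2019) recover derivatives of choice probabilities in panels where $X_{i1}=X_{i2}$, assuming that heterogeneity varies smoothly with the history. Imposing that smoothness on every competing model would let one combine the two arguments with two periods. Theorem 2.2 shows that it would then be an identifying restriction. Theorem 3.1 uses no such smoothness, and no derivatives of utility.

Section 2 contains the negative results, Section 3 identification, and Section 4 estimation. Section 5 treats market shares and Section 6 concludes. Proofs not given in the text are in the Appendix.

## 2 Cyclic Monotonicity and the Scale of Utility

Let $p(a;f)\in R^K$ be the choice probabilities of options $1,\dots,K$ when the utility vector is $a+e$ and $e$ has density $f$. Let $p^0$ be the remaining probability. Let $f_{\mathbf x}$ be the density of $A_i+\epsilon_{it}$ given $\mathbf X_i=\mathbf x$. Then
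$$P_t(\mathbf x):=E[Y_{it}\mid \mathbf X_i=\mathbf x]=p(v(x_t);f_{\mathbf x}).$$
For a candidate utility function $w$, write $w_t=w(x_t)$. Say that $w$ *rationalizes the data* if there are densities $\tilde f_{\mathbf x}$ with $P_t(\mathbf x)=p(w_t;\tilde f_{\mathbf x})$ for all $t$, almost surely.

This defines the sharp identified set. Given such densities, draw the choice sequence from its observed law and set $A_i=0$. Then draw $\epsilon_{it}$ from $\tilde f_{\mathbf x}$ conditional on the period-$t$ choice being optimal. The resulting shocks are stationary and reproduce the joint law of the data.

The cyclic monotonicity inequalities require
$$\sum_{m=1}^M P_{t_m}(\mathbf x)'(w_{t_m}-w_{t_{m+1}})\ge0\quad\text{almost surely},\tag{2.1}$$
for each cycle $t_1,\dots,t_M,t_{M+1}=t_1$ with $M\le T$. I condition on the whole history, which can only strengthen the inequalities of SSS.

Throughout, $v$ and all candidates are bounded, continuous, open maps from $\mathcal X$ to $R^K$. The $k$th unit vector is $\iota_k$. For $a\in R^K$, put $a^0=0$ and use the norm
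$$|a|=\max_{0\le k\le K}a^k-\min_{0\le k\le K}a^k.$$

**Assumption 2.1.** (a) $\mathbf X_i$ falls in each nonempty open subset of $\mathcal X^T$ with positive probability.

(b) For a positive continuous function $\underline f$ and a constant $\bar C$, all $\mathbf x$ and $e$ satisfy $\underline f(e)\le f_{\mathbf x}(e)\le \bar C(1+|e|)^{-K-1}$.

**Remark.** Part (b) holds for logit or probit shocks with bounded fixed effects, however these depend on the history. It restricts only the true distribution, not its competitors. ∎

**Theorem 2.1 (Cycles).** *Under Assumption 2.1, there are $c,C>0$, depending only on $v$, $\underline f$ and $\bar C$, with the following properties.*

*(a) If $\psi:R^K\to R^K$ has Lipschitz constant at most $c/T$, then $w=v+\psi\circ v$ satisfies (2.1).*

*(b) If $T\ge C$ and $w=(\theta_1v^1,\dots,\theta_Kv^K)'$ satisfies (2.1), with all $\theta_k>0$, then $\max_k\theta_k/\min_k\theta_k\le1+C/T$.*

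Longer cycles thus carry information about relative scale, but no finite length suffices. Using all the two-period restrictions does not suffice either.

**Theorem 2.2 (Two Periods).** *Let $T=2$ and let Assumption 2.1 hold. There is $c>0$ such that $v+\psi\circ v$ rationalizes the data whenever $\psi$ has Lipschitz constant at most $c$.*

Taking $\psi(a)=\delta a^k\iota_k$ shows that both obstacles arise in any specification that allows one option's utility to be rescaled. This includes every specification below.

## 3 Identification from Three Periods

### 3.1 An Identifying Inequality

**Lemma 3.1.** *Let $S_1,S_2,S_3$ be disjoint sets of options. Suppose that*
$$w_s^j-w_s^k\le w_t^j-w_t^k\quad\text{for all } s\ne t,\ j\in S_s,\ k\in S_t.\tag{3.1}$$
*Then $\sum_{t=1}^3\sum_{k\in S_t}p^k(w_t;f)\le1$ for every density $f$.*

To see this, ignore the null set of ties. If a shock $e$ selects $j$ at $w_s$ and $k$ at $w_t$, then $w_s^j-w_s^k>e^k-e^j>w_t^j-w_t^k$. Under (3.1), the three events "$e$ selects an option in $S_t$ at $w_t$" are therefore disjoint. When $S_3$ is empty and $S_1,S_2$ are complementary, this is the inequality of Pakes and Porter (2024).

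Fix distinct $j,k\ge1$ and treat period 1 as a baseline. Period 2 *pulls* the agent toward $k$, and period 3 *pushes* her away from $j$:
$$w_2=w_1+\gamma\iota_k,\qquad w_3=w_1-\alpha\iota_j.\tag{3.2}$$
Take $S_2=\{j\}$ and $S_3=\{k\}$, and put the other options in $S_1$. Then (3.1) holds exactly when $\alpha\le\gamma$, and the lemma gives
$$D(w_1,w_2,w_3;f):=[p^k(w_3;f)-p^k(w_1;f)]-[p^j(w_1;f)-p^j(w_2;f)]\le0.\tag{3.3}$$
What $k$ gains from the push cannot exceed what $j$ loses to an equally strong pull. This inequality has no first-order slack.

**Lemma 3.2.** *Let $f$ obey the bounds of Assumption 2.1(b), let $\alpha,\gamma\ge0$, and let the three index vectors below lie in a fixed bounded set. Then*
$$D(a,a+\gamma\iota_k,a-\alpha\iota_j;f)=\rho\,(\alpha-\gamma)-\tau,$$
*where $c\le\rho\le C$ and $0\le\tau\le C\gamma^2$. The constants $c,C>0$ are uniform in $f,a,\alpha,\gamma$.*

### 3.2 Point Identification of Option-Specific Utilities

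**Assumption 3.1.** $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_K$. For $v$ and all candidates, the $k$th coordinate depends only on $x^k\in\mathcal X_k$ and has no local maximum or minimum.

The last requirement holds, for example, if each utility is strictly decreasing in its own price.

**Theorem 3.1 (Cardinal Identification).** *Let $T\ge3$ and let Assumptions 2.1 and 3.1 hold. A candidate $w$ rationalizes the data if and only if $w=\lambda v+b$ for some $\lambda>0$ and $b\in R^K$.*

The idea is to use one option as a ruler for another. If a candidate calls a small push and a small pull equal, then (3.3) and Lemma 3.2 force the true push to be at most the true pull, up to second order. Summing small steps and exchanging the two options gives equality.

### 3.3 Point Identification without Exclusion Restrictions

Now let every covariate enter every utility.

**Assumption 3.2.** The function $v$ and all candidates are continuously differentiable, with Jacobians of rank $K$. The true density $f_{\mathbf x}(e)$ is jointly continuous in $(\mathbf x,e)$.

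Competing densities need not be continuous. Let $H(a;\mathbf x)$ be the Jacobian of $p(\cdot\,;f_{\mathbf x})$ at $a$, and define
$$\mathcal H(x)=\{H(v(x);\mathbf x):\mathbf x\in\mathcal X^T,\ x_1=x_2=x_3=x\}.$$
Call a family of matrices *rich* if the only $R$ that make $HR$ symmetric for every $H$ in the family are multiples of the identity.

**Theorem 3.2 (No Exclusion Restrictions).** *Let $T\ge3$ and let Assumptions 2.1 and 3.2 hold.*

*(a) In the linear model $v(x)=Bx$, $B$ is identified up to one positive factor if $\bigcup_x\mathcal H(x)$ is rich.*

*(b) With no functional form restriction, $v$ is point identified if each $\mathcal H(x)$ is rich.*

**Example (Correlated Effects).** Let $\mathcal X$ be bounded. Suppose the data are generated with $A_i=\Gamma\bar X_i+\xi_i$, where $\bar X_i$ is the time average and $\xi_i$ is bounded and independent of $\mathbf X_i$. Let the shocks be logit or nondegenerate probit, independent of $(\xi_i,\mathbf X_i)$. The researcher knows none of this. The Appendix verifies that (a) applies with $T=3$ if $B+\Gamma$ has rank $K$, and that (b) applies with $T=4$ if $\Gamma$ has rank $K$.

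If instead $\Gamma=0$, the log odds $w^k=\log(p^k/p^0)$ with logit shocks rationalize the data for every $T$, even when the truth is probit. In the nonparametric case, then, it is the dependence of the fixed effect on the covariates that delivers identification. The fourth period shifts the fixed effect while leaving the first three utility indices unchanged.

### 3.4 Numerical Illustration

Let $K=2$, let $f_{\mathbf x}$ be the logit density, and consider $w=(v^1,\theta v^2)'$ with $\theta>0$. Shrink the range of $v$ to a point at which $p$ has Jacobian $H$. The Appendix shows that the set of $\theta$ satisfying (2.1) converges to the interval
$$(\theta-1)^2H_{12}^2\le4\theta\sin^2(\pi/T)\det H.\tag{3.4}$$
This is a version of Asplund's (1970) calculation for rotations. With three equally likely options, the interval is $[1/\bar\theta,\bar\theta]$, where:

| $T$ | 2 | 3 | 4 | 10 | 15 | 52 |
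|---|---|---|---|---|---|---|
| $\bar\theta$ | 13.9 | 10.9 | 7.87 | 2.79 | 2.02 | 1.23 |

Inequality (3.3) leaves only $\theta=1$ when $T=3$. It is also informative at finite steps. For the logit, $D>0$ exactly when
$$(e^\gamma-1)^{-1}-(e^\alpha-1)^{-1}>p^0,$$
with $p^0$ evaluated at the baseline. When $p^0=1/3$, a pull of size $0.1$ already rejects every $\theta\ge1.035$.

## 4 Estimation and the Optimal Rate

To isolate relative scale, let $T=3$, $\mathcal X=(0,1)^K$ and $v^k(x)=\theta_kx^k$, with $\theta_1=1$ and $\theta_k\in[1/2,2]$. Let $f_L$ be the density of the logit shock differences.

**Assumption 4.1.** $\mathbf X_i$ has a fixed density that is bounded above and away from zero. The class $\mathcal P$ consists of all distributions from this model that satisfy Assumption 2.1(b) with fixed bounds. These bounds admit every density between $f_L/4$ and $4f_L$.

Fix $k\ge2$, and set $h=n^{-1/(4K+3)}$ and $s_i=X_{i2}^k-X_{i1}^k$. Let $W_i(b)$ indicate the event
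$$h\le s_i\le2h,\qquad \|X_{i2}-X_{i1}-s_i\iota_k\|_\infty\le h^2,\qquad\|X_{i3}-X_{i1}+bs_i\iota_1\|_\infty\le h^2.$$
These are the agents whose pull and push would be nearly equal if $\theta_k$ were $b$. Define
$$Q_n(b)=\sum_{i=1}^nW_i(b)\,(Y_{i3}^k-Y_{i1}^k+Y_{i2}^1-Y_{i1}^1).$$
Let $\hat\theta_k$ be the smallest $b\in\{0,h,2h,\dots\}\cap[0,3]$ with $Q_n(b)>0$, or $3$ if there is none.

**Theorem 4.1 (Minimax Rate).** *Under Assumption 4.1:*

*(a) $\hat\theta-\theta=O_p(n^{-1/(4K+3)})$, uniformly over $\mathcal P$.*

*(b) There is $c>0$ such that, for all large $n$, every estimator $\tilde\theta$ satisfies*
$$\sup_{P\in\mathcal P}P\big(\|\tilde\theta-\theta\|\ge c\,n^{-1/(4K+3)}\big)\ge1/4.$$
*This remains true if the shocks are known to be independent over time given the history and the fixed effect.*

The exponent can be read off a count. An error of size $\delta$ is detectable only at histories of diameter $O(\delta)$ that satisfy $2K-1$ linear equations to within $O(\delta^2)$. These have probability of order $\delta^{4K-1}$ and carry a signal of size $\delta^2$.

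With three options the rate is $n^{-1/11}$. This is slow, and part (b) shows that no other estimator avoids it. In practice, Lemma 3.1 is likely to be most useful as an additional conditional moment inequality for bounding $\theta$.

## 5 Related Model: Market Shares

SSS also study aggregate data. In its population version, market $c$ has shares $p(v(X_{ct});f_c)$, where $f_c$ is a random density that may depend on the covariates. A candidate rationalizes these data if, in almost every market, one density reproduces the shares of all periods.

Suppose that Assumption 2.1 holds with $f_c$ in place of $f_{\mathbf x}$. The proofs of Theorems 2.1, 2.2 and 3.1 treat one history at a time and use only the bounds on its density. All three theorems therefore hold in this model as well.

## 6 Conclusions

Cyclic monotonicity and the random utility model can differ by as much as partial versus point identification, in a panel of any finite length. Cycles recover the symmetry of substitution with an error of order $1/T$, whereas a baseline, a push and a pull recover it exactly.

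The point identification results use arbitrarily small covariate changes. With discrete covariates, Lemma 3.1 remains valid and gives bounds. I have established the optimal rate only for the three-period model of Section 4.

## A Appendix: Proofs

Constants $c,C>0$ may change from line to line. All index vectors lie in a fixed ball $|a|\le r$, with $r\ge2\sup|v|$.

For a set $S$ of two or three options with a chosen base $j\in S$, let $Z_S$ be the set of shocks $e$ such that
$$|e^k-e^j|\le3r\ \ (k\in S),\qquad e^l-e^j\in[-5r-1,-5r]\ \ (l\notin S).$$
On $Z_S$, only options in $S$ are chosen. The coordinates $(e^l-e^j)_{l\ne j}$ preserve volume. Each $Z_S$ is bounded, so $\underline f$ is bounded away from zero on it.

### A.1 Three Auxiliary Lemmas

**Lemma A.1.** *The following hold uniformly over densities obeying Assumption 2.1(b).*

*(a) $|p(a)-p(b)|\le C|a-b|$ and $(p(a)-p(b))'(a-b)\ge c|a-b|^2$. Also, $p^k(a)-p^k(a+h\iota_j)\ge ch$ for $j\neq k$ and $h\ge0$.*

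*(b) For any cycle, $\sum_mp(a_m)'(a_m-a_{m+1})$ lies between $c\sum_m|a_m-a_{m+1}|^2$ and $C\sum_m|a_m-a_{m+1}|^2$.*

*Proof.* (a) The upper bound on the density implies that any one, or any two linearly independent, differences $e^k-e^j$ have a bounded density. Choices at $a$ and $b$ differ only if some $e^k-e^j$ lies between $a^j-a^k$ and $b^j-b^k$. This gives the Lipschitz bound.

Let $Y(a)$ be the choice vector for a given shock. Optimality gives $(Y(a)-Y(b))'(a-b)\ge0$. Let $j$ maximize and $k$ minimize $a^l-b^l$ over $0\le l\le K$. A subset of $Z_{\{j,k\}}$ of probability at least $c|a-b|$ selects $j$ at $a$ and $k$ at $b$, and there the product equals $|a-b|$. This gives the second bound.

Raising $a^j$ by $h$ moves nobody into $k$, and moves mass at least $ch$ out of $k$ on $Z_{\{j,k\}}$. This gives the third.

(b) As in Lemma 2.1 of the arXiv version of SSS, $p$ is the gradient of $G(a)=E[\max_k(a^k+e^k)-\max_ke^k]$. By (a), $G(b)-G(a)-p(a)'(b-a)$ lies between $c|a-b|^2$ and $C|a-b|^2$. Sum around the cycle. ∎

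Extend $p(a;g)$ linearly to signed functions $g$. An *adjustment by $q$ at $a_t$* is a function $g$, supported on the union of the sets $Z_S$, such that $\int g=0$, $p(a_t;g)=q$, and $p(a_s;g)=0$ at the other index vectors under consideration.

Let $\mathcal G_t(\eta)$ be the graph on $\{0,\dots,K\}$ that joins $j$ and $k$ when
$$|(a_t-a_s)^j-(a_t-a_s)^k|\ge\eta\quad\text{for every }s\ne t.$$

**Lemma A.2.** *Let $q\in R^K$ and $\eta>0$.*

*(a) If $\mathcal G_t(\eta)$ is connected, there is an adjustment by $q$ at $a_t$ with $\|g\|_\infty\le C|q|/\eta$. For two distinct index vectors, the graph is connected at $\eta=|a_1-a_2|/2$.*

*(b) If there are three index vectors and $|a_t-a_s|\ge\eta$ for both $s\ne t$, there is such an adjustment with $\|g\|_\infty\le C|q|/\eta^2$.*

*Proof.* In both cases $\eta\le2r$. Given a connected graph on the options, $q$ is a sum of transfers of probability along the edges of a spanning tree, each of size at most $C|q|$. It suffices to implement one transfer.

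(a) Let $\{j,k\}$ be an edge. Let $\phi$ be a tent function centered at $a_t^j-a_t^k$, with half-width $\eta$ and the required signed height. Put $g(e)=\phi'(e^k-e^j)1\{e\in Z_{\{j,k\}}\}$. On this set, $j$ is chosen exactly when $e^k-e^j<a^j-a^k$. So at any $a$, the function $g$ moves probability $\phi(a^j-a^k)$ from $k$ to $j$. This vanishes at every other $a_s$.

For two vectors, the options with the largest and smallest coordinates of $a_1-a_2$ are adjacent. Every other option is adjacent to one of them.

(b) Let $y$ and $z$ be the two differences $a_t-a_s$. As just shown, the pairs with $|y^j-y^k|\ge\eta/2$ form a connected graph. Extend such a pair to a triple $S=\{j,k,l\}$ on which $z$ also has range at least $\eta/2$. This is possible because some coordinate of $z$ is at distance at least $\eta/2$ from $z^j$.

Write $\bar a=(a^k-a^j,a^l-a^j)$ and $\zeta=(e^j-e^k,e^j-e^l)$. For a smooth $\phi$ supported within distance $\eta/4$ of $\bar a_t$, put
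$$g(e)=-\partial_1\partial_2(\partial_1+\partial_2)\phi(\zeta)\,1\{e\in Z_S\}.$$
Option $k$ is chosen when $\zeta=\bar a-u(1,1)+u'(0,1)$ with $u,u'>0$. Integrating over $u$ and $u'$ shows that $k$ receives mass $\partial_1\phi(\bar a)$. Likewise $l$ receives $\partial_2\phi(\bar a)$, and the total mass is zero.

Take $\phi$ to be a linear function of $\zeta-\bar a_t$ times a cutoff at scale $\eta$, with the required gradient at $\bar a_t$. It vanishes near both other $\bar a_s$, and its third derivatives are at most $C|q|/\eta^2$. ∎

The next lemma deals with the fact that (3.2) may be a null event.

**Lemma A.3.** *Let Assumption 2.1 hold and let $w$ rationalize the data. Suppose $\mathbf x$ satisfies (3.2) with $\alpha\le\gamma$. Then there are histories $\mathbf x^n\to\mathbf x$ such that*
$$\limsup_n D(v(x_1),v(x_2),v(x_3);f_{\mathbf x^n})\le0.$$

*Proof.* Since $w$ is open, arbitrarily small changes in $x_2$ and $x_3$ lower $w_2^j$ and $w_3^k$ while leaving all other coordinates fixed. All inequalities in (3.1) then become strict, so they hold on an open set of histories.

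By Assumption 2.1(a), we can choose $\mathbf x^n\to\mathbf x$ in these open sets at which $w$ reproduces the true probabilities. Lemma 3.1 gives $D(v(x_1^n),v(x_2^n),v(x_3^n);f_{\mathbf x^n})\le0$. Continuity of $v$ and the uniform Lipschitz bound finish the proof. ∎

### A.2 Proofs for Section 2

**Proof of Theorem 2.1.** (a) Let $\ell$ be the Lipschitz constant, $a_m=v(x_{t_m})$ and $d_m=|a_m-a_{m+1}|$. The contribution of $v$ to (2.1) is at least $c\sum d_m^2$. The contribution of $\psi$ equals
$$\sum_m(p(a_m)-p(a_1))'(\psi(a_m)-\psi(a_{m+1})).$$
Its absolute value is at most $C\ell(\sum d_m)^2\le C\ell T\sum d_m^2$. The total is nonnegative when $\ell T$ is small enough.

(b) Suppose $\theta_k>\theta_j$. The range of $v$ is open, so it contains a fixed square parallel to the $(j,k)$ coordinate plane. Place $4N$ equally spaced points $a_m$ around its boundary, including the corners, with $N=\lfloor T/4\rfloor$. Orient the cycle so that $a^k$ rises along the side where $a^j$ is low. The cycle sum for $w$ is
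$$\theta_j\sum_mp(a_m)'(a_m-a_{m+1})+(\theta_k-\theta_j)\sum_mp^k(a_m)(a_m^k-a_{m+1}^k).$$
The first sum is at most $C/N$. Up to an error $C/N$, the second is the integral of $p^k$ along the high-$a^j$ side minus its integral along the low-$a^j$ side. By Lemma A.1(a), it is at most $-c+C/N$.

These bounds are uniform over the densities. Moreover, (2.1) holds at histories whose indices are arbitrarily close to the $a_m$. Hence $(\theta_k-\theta_j)(c-C/N)\le C\theta_j/N$, which proves (b). ∎

**Proof of Theorem 2.2.** Fix a history, write $f=f_{\mathbf x}$, and let $\psi$ have Lipschitz constant $\ell\le1/2$. Put $a_t=w_t-\psi(v_1)$. Then
$$a_1=v_1,\qquad|a_2-v_2|\le\ell|v_2-v_1|\le2\ell|a_2-a_1|.$$
So $q=p(v_2;f)-p(a_2;f)$ satisfies $|q|\le C\ell|a_2-a_1|$. Lemma A.2(a) gives an adjustment $g$ by $q$ at $a_2$ with $\|g\|_\infty\le C\ell$. If $a_1=a_2$, take $g=0$.

For $\ell$ small, uniformly in the history, we have $|g|\le f/2$. Thus $f+g$ is a density, and $p(a_t;f+g)=P_t(\mathbf x)$ for $t=1,2$. Let $\tilde f_{\mathbf x}$ be the density of $e-\psi(v_1)$ when $e\sim f+g$. It rationalizes $w$. The construction is measurable in $\mathbf x$ once a rule for choosing among the finitely many spanning trees is fixed. ∎

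### A.3 Proofs for Section 3

**Proof of Lemma 3.2.** Let $U=a+e$, $s=U^j-U^k$ and $u=U^k-\max_{l\ne j,k}U^l$. The gain of $k$ from the push is $\Pr(0<s<\alpha,\ u>0)$. The loss of $j$ from the pull is $\Pr(0<s<\gamma,\ s+u>0)$. Therefore
$$D=\big[\Pr(0<s<\alpha,\,u>0)-\Pr(0<s<\gamma,\,u>0)\big]-\Pr(0<s<\gamma,\ -s<u\le0).$$
The bracket equals $\rho(\alpha-\gamma)$. The bounded density of $s$ gives $\rho\le C$, and the mass on $Z_{\{j,k\}}$ gives $\rho\ge c$.

The last event requires both $U^j-U^k$ and some $U^l-U^k$, with $l\ne j,k$, to lie in $[0,\gamma]$. Its probability is at most $C\gamma^2$. ∎

**Proof of Theorem 3.1.** Sufficiency follows by shifting and rescaling the shocks. For necessity, fix distinct $j,k\ge1$. Take $x^j,y^j\in\mathcal X_j$ and $x^k,y^k\in\mathcal X_k$ with
$$w^j(x^j)-w^j(y^j)\le w^k(y^k)-w^k(x^k).\tag{A.1}$$
Form a history with $x^j$ and $x^k$ in period 1. Period 2 replaces only $x^k$ by $y^k$, and period 3 replaces only $x^j$ by $y^j$. The true push and pull are $\alpha=v^j(x^j)-v^j(y^j)$ and $\gamma=v^k(y^k)-v^k(x^k)$. If both are nonnegative, Lemmas A.3 and 3.2 give
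$$\alpha\le\gamma+C\gamma^2.\tag{A.2}$$

First take $y^k=x^k$, so that $\gamma=0$. Then $w^j(x^j)\le w^j(y^j)$ implies $v^j(x^j)\le v^j(y^j)$. Hence $v^j=\phi_j\circ w^j$ for a nondecreasing $\phi_j$ on the open interval $I_j=w^j(\mathcal X_j)$. The range of $\phi_j$ is an interval, so $\phi_j$ is continuous. This holds for every $j$.

Next take compact intervals $J\subset I_j$ and $J'\subset I_k$ of equal length, and divide each into $N$ equal parts. Let $\alpha_m$ and $\gamma_m$ be the increments of $\phi_j$ and $\phi_k$ over the $m$th parts. Preimages of the endpoints satisfy (A.1) with equality, so (A.2) gives
$$\sum_m\alpha_m\le\big(1+C\max_m\gamma_m\big)\sum_m\gamma_m.$$
By uniform continuity, $\max_m\gamma_m\to0$ as $N\to\infty$. The increment of $\phi_j$ over $J$ is therefore at most that of $\phi_k$ over $J'$. Exchanging $j$ and $k$ gives equality.

In particular, for small $h$, the increment $\phi_j(s+h)-\phi_j(s)$ depends on neither $s$ nor $j$. The continuous functions $\phi_j$ are thus affine with a common slope. The slope is positive because $v^j$ is not constant. ∎

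**Proof of Theorem 3.2.** Each entry of $H$ is a signed sum of integrals of $f_{\mathbf x}$ over faces of a choice region. By dominated convergence, $H$ is jointly continuous. It is symmetric as the Hessian of $G$, and positive definite by Lemma A.1. Also, $f_{\mathbf x^n}\to f_{\mathbf x}$ in $L^1$ when $\mathbf x^n\to\mathbf x$, so Lemma A.3 gives $D\le0$ at $\mathbf x$ itself.

Let $w$ rationalize the data. Fix $x$ and $x_4,\dots,x_T$, with corresponding $H\in\mathcal H(x)$. Let $J_v$ and $J_w$ be the Jacobians of $v$ and $w$ at $x$, and let $\Sigma$ be any right inverse of $J_w$. Apply the inverse function theorem to $y\mapsto w(x+\Sigma y)$. For small $h>0$, it gives points
$$x_1=x,\qquad x_2=x+h\Sigma\iota_k+o(h),\qquad x_3=x-h\Sigma\iota_j+o(h)$$
that satisfy (3.2) with $\alpha=\gamma=h$. With $N=HJ_v\Sigma$, we obtain
$$0\ge D=h(N_{jk}-N_{kj})+o(h).$$
Exchanging $j$ and $k$ shows that $N$ is symmetric.

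If $J_w\xi=0$, then $\Sigma+\xi b'$ is also a right inverse for every $b\in R^K$. So $(HJ_v\xi)b'$ is symmetric for every $b$. Since $K\ge2$, this forces $J_v\xi=0$. It follows that $J_v=R(x)J_w$ with $R(x)=J_v\Sigma$, and that $HR(x)$ is symmetric for all $H\in\mathcal H(x)$.

In case (a), $R(x)$ is constant, so richness gives $R=\lambda I$.

In case (b), $R(x)=\lambda(x)I$. Use $w$ as the first $K$ local coordinates. Then locally $v=\Phi\circ w$, where $\Phi$ has Jacobian $\lambda I$. So $\Phi^k$ depends only on $w^k$, and the same is true of its derivative $\lambda$. This holds for both $k=1$ and $k=2$, so $\lambda$ is locally constant. By connectedness, $v=\lambda w+b$.

In both cases, the two-period case of (2.1) and Lemma A.1(a) give $\lambda>0$. ∎

**Verification of the Example.** Here $H(a;\mathbf x)=H_0(a+\Gamma\bar x)$, where $H_0$ is real analytic. With $\iota_0=0$,
$$H_0(a)=\sum_{0\le j<k\le K}\omega_{jk}(a)(\iota_j-\iota_k)(\iota_j-\iota_k)',\qquad\omega_{jk}=-\partial p^j/\partial a^k.$$
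Under either rank condition, the argument of $H_0$ ranges over a nonempty open set. If $H_0(a)R$ is symmetric there, it is symmetric for all $a$.

Hold $a^j-a^k=0$ and send the relative utilities of the other options to $-\infty$. Then $\omega_{jk}$ tends to the positive density of $e^k-e^j$ at zero. The other weights vanish, because their faces recede to infinity. So $(\iota_j-\iota_k)(\iota_j-\iota_k)'R$ is symmetric for every pair.

These rank-one matrices span the symmetric matrices. Hence $R$ is symmetric and commutes with every symmetric matrix, so it is a multiple of the identity. ∎

**Derivation of (3.4).** Replace $p$ by its linearization and let $N=H\,\mathrm{diag}(1,\theta)$. The cycle sum becomes $\sum_ma_m'N(a_m-a_{m+1})$. Write $N=S+A$, with $S$ symmetric and $A$ antisymmetric with off-diagonal entry $\nu=H_{12}(\theta-1)/2$.

The discrete Fourier transform splits the form into Hermitian blocks $(1-\cos\varphi)S\pm i\sin\varphi\,A$, where $\varphi=2\pi m/M$ and $0<m<M$. Since $S$ has positive diagonal and $\det N=\det S+\nu^2$, a block is positive semidefinite exactly when $\nu^2\le\sin^2(\varphi/2)\det N$. The tightest case is $\varphi=2\pi/T$, which is (3.4).

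For fixed $T$, the linearization error is $o(1)\sum_m|a_m-a_{m+1}|^2$, by the estimate used for Theorem 2.1(a). So (2.1) eventually holds if (3.4) is strict, and eventually fails if (3.4) fails. ∎

### A.4 Proofs for Section 4

**Proof of Theorem 4.1(a).** Uniformly over the grid, $\Pr(W_i(b)=1)$ is of order $h\cdot h^{2(K-1)}\cdot h^{2K}=h^{4K-1}$. On this event, the true indices are within $O(h^2)$ of a configuration with pull $\theta_ks_i$ and push $bs_i$. By Lemmas 3.2 and A.1, the conditional mean of the summand is $\rho s_i(b-\theta_k)+O(h^2)$, with $\rho\ge c$.

Let $L$ be large and $|b-\theta_k|\ge Lh$. Then $EQ_n(b)$ has the sign of $b-\theta_k$ and magnitude at least $cnh^{4K}|b-\theta_k|$. Its variance is at most $Cnh^{4K-1}$. Since $nh^{4K+3}=1$, Chebyshev's inequality bounds the probability that $Q_n(b)$ lacks this sign by $Ch^2/(b-\theta_k)^2$.

The sum of these bounds over such grid points is at most $C/L$. Hence, for large $n$, $|\hat\theta_k-\theta_k|\le(L+1)h$ with probability at least $1-C/L$. ∎

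The lower bound needs a description of the histories at which Lemma A.2(a) fails in all three periods. Let $\mathcal G_t^*$ join $j$ and $k$ when $(w_t-w_s)^j\ne(w_t-w_s)^k$ for both $s\ne t$.

**Lemma A.4.** *The vectors $(w_2-w_1,w_3-w_1)\in R^{2K}$ for which $\mathcal G_1^*,\mathcal G_2^*,\mathcal G_3^*$ are all disconnected lie in finitely many lines through the origin.*

*Proof.* Represent option $k$ by the point $(w_2^k-w_1^k,\,w_3^k-w_1^k)$ in the plane. Let $d_1=(1,1)$, $d_2=(1,0)$ and $d_3=(0,1)$. Two points are nonadjacent in $\mathcal G_t^*$ exactly when their difference is a multiple of some $d_s$ with $s\ne t$.

Assume that the points are not all equal, and merge coincident points. The graphs remain disconnected. The points are not collinear, since otherwise one graph would be complete.

*Each graph has an isolated point.* Split $\mathcal G_t^*$ into two nonempty sides with no edge between them. Call lines in the two directions other than $d_t$ rows and columns. Every pair from opposite sides shares a row or a column. Suppose that both sides have at least two points.

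If two points on one side share a row, the whole other side lies in that row, and then so does the first side. This contradicts noncollinearity. The same holds for columns. So any two points on one side differ in both row and column, which leaves only two positions for points on the other side.

The configuration is therefore a parallelogram. One of its diagonals is parallel to none of $d_1,d_2,d_3$. For $s\ne t$, that diagonal and the two sides parallel to $d_s$ connect $\mathcal G_s^*$. This is a contradiction, so one side is a single point $Q_t$.

*The points form a triangle.* Every point lies on a line through $Q_t$ with direction $d_s$, for some $s\ne t$. If $Q_1=Q_2$, all points lie on one line with direction $d_3$, which is excluded. So the $Q_t$ are distinct. The segment $Q_1Q_2$ has direction $d_3$, and similarly for the other two sides.

For each $t$, every point lies on one of the two sidelines through $Q_t$. It therefore lies on at least two sidelines, and is a vertex.

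A triangle with these side directions is unique up to translation and multiplication by a nonzero scalar. Option 0 sits at the origin, and there are finitely many assignments of options to vertices. ∎

**Proof of Theorem 4.1(b).** Let $P_0$ have $\theta=(1,\dots,1)$, no fixed effects, and i.i.d. logit shocks. The alternative $P_\delta$ has $w=v+\psi\circ v$, with $\psi(a)=\delta a^K\iota_K$. Its shocks are i.i.d. over time given the history, with a density constructed below. Let $\Delta=\max_{s,t}|w_s-w_t|$.

For any period $t$, let $s$ and $s'$ be the other two, and put $a_u=w_u-\psi(v_s)$ for $u=1,2,3$. The proof of Theorem 2.2 gives $g_1$, with $\|g_1\|_\infty\le C\delta$, such that $f_L+g_1$ fits periods $s$ and $s'$.

The function $p(\cdot\,;g_1)$ vanishes at $a_s$ and has Lipschitz constant at most $C\delta$. Also $|a_t-v_t|\le2\delta\Delta$. So the remaining discrepancy $q$ in period $t$ satisfies
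$$|q|\le C\delta\Delta.$$
Fix a large constant $L$ and let $\eta=L^2\delta^2$. There are three cases.

1. *$\Delta\ge L\delta$.* Choose $t$ opposite the shortest side of the triangle $w_1w_2w_3$. Its distance from each other period is at least $\Delta/2$. Lemma A.2(b) removes $q$ with an adjustment $g_2$ of size at most $C\delta/\Delta\le C/L$.
2. *$\Delta<L\delta$ and some $\mathcal G_t(\eta)$ is connected.* Choose that $t$. Lemma A.2(a) removes $q$ with an adjustment $g_2$ of size at most $CL\delta^2/\eta=C/L$.
3. *$\Delta<L\delta$ and all three graphs are disconnected.* Take $s=1$ and $g_1=g_2=0$. The discrepancy in each period is at most $CL\delta^2$.

Give the shocks the law of $e-\psi(v_s)$, where $e\sim f_L+g_1+g_2$. Choose $L$ large and then $\delta$ small, so that $|g_1+g_2|\le f_L/2$. Because $\log f_L$ is Lipschitz, the shifted density lies between $f_L/4$ and $4f_L$. Thus $P_\delta\in\mathcal P$. In cases 1 and 2, the conditional law of the choices is the same under $P_\delta$ and $P_0$.

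It remains to bound the probability of case 3. Let $y=(w_2-w_1,w_3-w_1)$, which has a bounded density. Consider the finitely many linear forms $(w_t-w_s)^j-(w_t-w_s)^k$ in $y$. Let $\Lambda$ be the common kernel of those whose absolute value at $y$ is below $\eta$. There are finitely many possible sets of forms, so $\operatorname{dist}(y,\Lambda)\le C\eta$.

At every point of $\Lambda$, each $\mathcal G_t^*$ is a subgraph of the disconnected graph $\mathcal G_t(\eta)$ at $y$. Lemma A.4 therefore gives $\dim\Lambda\le1$. Since also $\|y\|\le CL\delta$, case 3 has probability at most
$$C\delta\,\eta^{2K-1}\le C\delta^{4K-1},$$
where the constants now depend on $L$.

The logit probabilities are bounded away from zero. The Kullback–Leibler divergence per agent is thus at most $C\delta^{4K-1}(\delta^2)^2=C\delta^{4K+3}$. Take $\delta$ to be a small multiple of $n^{-1/(4K+3)}$, so that the divergence of the sample is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. The two values of $\theta$ are $\delta$ apart. Under one of them, any estimator errs by at least $\delta/2$ with probability at least $1/4$. ∎
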